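\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{A short proof of Bottani's synchronization theorem\\
for Integrate and Fire oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ identical Integrate and Fire oscillators, globally coupled by
instantaneous, additive, excitatory pulses, with absorption. By a theorem of
Bottani, if the oscillators are linear, or have a concavity below a bound of
order $1/N$, they either synchronize completely or freeze in groups of equal
size. We obtain the linear and concave cases together from one inequality
between phase advances, without computing a return map. The proof reaches
Bottani's bound, which is sharp for odd $N$. It also shows, for independent
uniform initial phases, that the absence of any merger is exponentially
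unlikely. For linear oscillators with such phases and a fixed total coupling
in $(0,1]$, a separate and longer argument supplies the step that Bottani left
open: complete synchronization fails with probability
$O(N^{-1+\varepsilon})$ for every $\varepsilon>0$.
\end{abstract}

\section{Introduction}

Fireflies that flash together \cite{Buck} and pacemaker cells that beat
together \cite{Peskin} reach a common rhythm by exchanging brief signals. The
usual model for one such unit is the Integrate and Fire (IF) oscillator, whose
state climbs to a threshold and then drops back while a pulse is sent to the
other units.

Mirollo and Strogatz \cite{MS} proved that identical leaky IF oscillators with
global excitatory coupling synchronize from almost every initial condition.
Christensen \cite{Christensen} noticed that linear oscillators may synchronize
as well. Bottani \cite{Bottani95,Bottani} explained this by the additivity of
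the pulses, which lets a large group capture a smaller one. The main result of
\cite{Bottani} is that, for linear and weakly concave oscillators, the
captures can stop only when all groups have the same size. The linear case is
treated there by following the gap between two groups through a cycle. The
concave case takes an appendix, in which the nonlinear return map of two
isolated groups is computed, its fixed point is compared with the capture
interval, and the many-group problem is reduced to that of an isolated pair.
That equal sizes are an unlikely outcome for large $N$ is supported there by
simulations only.

Later, Senn and Urbanczik \cite{SU} proved generic synchronization for linear
oscillators that differ slightly from one another, and O'Keeffe {\sl et al.}
\cite{OKS} studied the growth of the groups as an aggregation process. The
closest recent work is that of O'Keeffe \cite{OKeeffe}, on a variant in which
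captured oscillators do not prolong the avalanche. He derives the equality of
sizes from the fact that the return map is a translation, a property special
to linear oscillators. He finds the exact probability of synchronization for
prime $N$. For composite $N$ with least prime factor $k$ he observes
numerically a failure probability of order $N^{-(k-1)}$, and leaves its proof
open.

In this article we prove Bottani's theorem by comparing the phase advances
that two consecutive groups receive in one cycle. For linear oscillators this
is a rewording of the arguments of \cite{Bottani,OKeeffe}. The simplification
is that the same few lines settle the concave case, directly in the full
population. Section \ref{identical} contains the whole proof, and section
\ref{disorder} a consequence for unequal pulses. The appendix, which is not
needed for Bottani's theorem, proves that large populations of linear
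oscillators with uniform random phases synchronize with probability tending
to one.

\subsection{Models}

There are $N\ge2$ oscillators. Each has a state $E$ and a phase $\phi=g(E)$,
where $g$ is an increasing bijection of $[0,1]$ onto itself. The phases start
in $[0,1)$ and grow at unit speed between firings. We fix $0<\alpha\le1$ and
put $\delta=\alpha/N$. The interaction is that of \cite{Bottani}:
\begin{enumerate}
\item {\sl Additive pulses.} An oscillator whose state reaches or passes $1$
fires, and adds $\delta$ to the states of the others. This may set off further
firings. The whole cascade is instantaneous and is called an avalanche.
\item {\sl Absorption.} An oscillator that fires is reset to $0$ and ignores
the remaining pulses of the avalanche.
\end{enumerate}
The oscillators are called linear or concave when $g$ is linear or concave.
This agrees with the vocabulary of \cite{Bottani}, where the concave
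oscillators are $E=\phi^a$ with $a>1$, that is $g(E)=E^{1/a}$.

\section{Identical oscillators}
\label{identical}

A {\sl group} is a maximal set of oscillators with the same state. Groups
never split, and they merge exactly when they fire in the same avalanche.
There are at most $N-1$ mergers, so after a finite time the groups no longer
change; we then call them {\sl final}. Complete synchronization means that
there is one final group.

A final group fires alone, and so reaches the threshold by free evolution. It
then passes from the highest state to the lowest, while the order of the other
states is preserved. Hence the final groups fire in a fixed cyclic order.

\begin{theorem}
\label{main}
Let $g$ be linear or concave, and for $c=1,\dots,N$ put
\[
\Gamma(c)=g\Big(\frac{\alpha-c\delta}{2}\Big)
         +g\Big(1-\frac{\alpha+c\delta}{2}\Big).
\]
\begin{itemize}
\item[(a)] If $\Gamma(c)<1$ then, for every initial condition, no final group
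exceeds the one that fires next by $c$ or more oscillators. In particular, if
$\Gamma(1)<1$, the system either synchronizes completely in finite time or
ends in several groups of equal size.
\item[(b)] For independent uniform initial phases, the probability that no
merger ever occurs is at most $e^{-N(N-1)\eta}$, where $\eta=1-g(1-\delta)$.
\end{itemize}
\end{theorem}

For $g(E)=E^{1/a}$, the quantity $1-\Gamma(c)$ is the test function of
\cite[Appendix A]{Bottani}.

\subsection{Linear oscillators}
\label{linear}

For $g(E)=E$ we have $\Gamma(1)=1-\delta<1$, and the equality of sizes can be
read off the periods. Between two of its firings, a final group of size $n$
receives one pulse from each of the other $N-n$ oscillators, so its period is
$1-(N-n)\delta$. Groups that fire in turn forever have the same period, hence
the same size.

It remains to know how often several equal groups survive. This is the
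question left open in \cite{Bottani}. We prove the following answer in the
appendix.

\begin{theorem}
\label{prob}
Let the oscillators be linear, with independent uniform initial phases. Fix
$\alpha\in(0,1]$, an integer $k_0\ge2$ and $\varepsilon>0$. The probability of
ending with $k_0$ or more groups is $O(N^{-(k_0-1)+\varepsilon})$. In
particular, complete synchronization has probability
$1-O(N^{-1+\varepsilon})$.
\end{theorem}

\subsection{Concave oscillators}

We now prove Theorem \ref{main} in general, the linear case included. A pulse
of strength $p$ received at state $E$ advances the phase by $g(E+p)-g(E)$. By
concavity, {\sl the higher the state, the smaller the advance}, in the weak
sense.

\paragraph{Proof of synchronization.}
(a) Let $A$ and $B$ be distinct final groups, with $B$ firing next after $A$,
and let $p$ and $q$ be the strengths of their pulses. Consider the lag
$\phi_A-\phi_B>0$ just before each firing of $A$. During one cycle the two
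phases gain the same elapsed time, and each loses $1$ at its reset. So only
the pulses change the lag:
\begin{itemize}
\item the pulse of $A$ advances $B$ by at least $1-g(1-p)$;
\item the pulse of $B$ advances $A$ by at most $g(q)$;
\item any other pulse finds $A$ above $B$, and advances $A$ no more than $B$.
\end{itemize}
The lag therefore loses at least $1-g(1-p)-g(q)$ in every cycle. Since it
stays positive,
\begin{equation}
g(q)+g(1-p)\ge1 .
\label{key}
\end{equation}
Suppose that $p\ge q+c\delta$. As $p+q\le\alpha$, we have
$q\le(\alpha-c\delta)/2$. The function $x\mapsto g(x)+g(1-c\delta-x)$ is
concave and symmetric about $(1-c\delta)/2$, hence nondecreasing up to that
point. Thus $1\le g(q)+g(1-c\delta-q)\le\Gamma(c)$. This proves the first
assertion. The second follows, because in a cycle of groups whose sizes are
not all equal some group is followed by a smaller one.

(b) Suppose that no merger occurs, and take two oscillators adjacent in the
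initial order. Their lag cannot grow before the upper one fires, since the
upper one receives the smaller advances. At that firing the lag must exceed
$\eta$, or the lower one would be absorbed. So the $N-1$ gaps between the
initial phases all exceed $\eta$. Subtracting $\eta$ from each gap shows that
this event has probability $(1-(N-1)\eta)_+^N\le e^{-N(N-1)\eta}$.
\hfill$\square$

\paragraph{Small concavity.}
For $E=\phi^a$, the number $\Gamma(1)$ increases strictly from $1-\delta$ to
$2$ as $a$ goes from $1$ to $\infty$. So the final groups are equal whenever
$1\le a<\bar a$, where $\bar a$ is the root of $\Gamma(1)=1$. At fixed
$\alpha$, implicit differentiation at $(a,\delta)=(1,0)$ gives
\[
\bar a=1+\frac{\alpha}{NH}+O(N^{-2}),\qquad
H=-\frac\alpha2\ln\frac\alpha2
  -\Big(1-\frac\alpha2\Big)\ln\Big(1-\frac\alpha2\Big),
\]
which is Bottani's bound. Moreover $\eta\ge\delta/a$, so the probability in
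(b) is at most $e^{-\alpha(N-1)/a}$. The formation of a first pair, which in
\cite{Bottani} is estimated for $a=1$ and assumed for $a>1$, is thus covered
too. If $N$ is prime, one merger rules out several equal groups. For prime $N$
and $1\le a<\bar a$, complete synchronization therefore has probability at
least $1-e^{-\alpha(N-1)/a}$.

\paragraph{Larger concavities.}
The condition in (a) cannot be relaxed when $N-c$ is even and positive.
Suppose that $\Gamma(c)\ge1$, and take two groups $A,B$ of sizes $(N+c)/2$ and
$(N-c)/2$, so that their pulses $p>q$ satisfy (\ref{key}). Start with
$\phi_B=0$ and $\phi_A>g(q)$. When $A$ fires, $\phi_B<1-g(q)\le g(1-p)$, so
$B$ escapes and is left with a phase above $g(p)$. When $B$ fires,
$\phi_A<1-g(p)\le g(1-q)$, because $g(x)\ge x$. So $A$ escapes and is left
with a phase above $g(q)$, and the argument repeats. For odd $N$, the
condition $\Gamma(1)<1$ is thus necessary as well as sufficient for all
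initial conditions to end in equal groups.

\section{Systems with quenched disorder}
\label{disorder}

Bottani also observed that disorder on the pulse strengths removes the
exceptional states. The argument of section \ref{linear} gives this at once.
Let the oscillators be linear, and let the $i$-th emit a pulse $\delta_i>0$. A
final group $A$ has period $1-\sum_{i\notin A}\delta_i$, so all final groups
have the same total strength. If no two disjoint nonempty sets of oscillators
have the same total strength, every initial condition leads to complete
synchronization. This hypothesis holds almost surely when the $\delta_i$ have
a joint density.

\section{Conclusion}

Linear and weakly concave oscillators synchronize for one reason: consecutive
final groups must satisfy (\ref{key}), and a larger group followed by a
smaller one does not. For linear oscillators with uniform random phases,
Theorem \ref{prob} shows that the remaining ties are rare whatever the
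divisors of $N$. Its exponent agrees, up to $\varepsilon$, with the one
observed in \cite{OKeeffe} for the variant without cascades.

We have not proved a matching lower bound, nor an analogue of Theorem
\ref{prob} for concave oscillators. The numerical and heuristic findings of
\cite{Bottani} for $a>\bar a$ lie outside the present results, as do the
models of that paper without absorption or with disorder on the frequencies
and thresholds.

\appendix
\section{APPENDIX: PROBABILITY OF SYNCHRONIZATION FOR LINEAR OSCILLATORS}

We prove Theorem \ref{prob}. If there are $k$ final groups of size $m$, their
first members occupy equally spaced ranks in the initial order, which leaves
$m$ choices. We show that heading a group of size $m$ imposes on the nearby
initial gaps a condition of probability about $1/m$. These $k$ conditions are
nearly independent, so the total is about $m^{1-k}$.

The description of avalanches by records is the classical one for the busy
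periods of a queue \cite{Feller}. Locality of aggregation was used by Vysotsky
\cite{Vysotsky} in a different model of sticky particles.

\paragraph{A rule on heights.}
A {\sl configuration} is a real sequence $(z_j)$, indexed by $\mathbb Z$ or by
$j\ge1$, with $\limsup_{j\to+\infty}z_j=+\infty$. At each step
$t=0,1,\dots$, every height increases by its distance to the next higher one:
\begin{equation}
z_j(t+1)=z_j(t)+n_j(t),\qquad
n_j(t)=\min\{n\ge1:\ z_{j+n}(t)>z_j(t)\}.
\label{rule}
\end{equation}
The $n_j(t)$ depend only on the initial increments $z_{i+1}(0)-z_i(0)$. If
$j<i<j+n_j$, then $z_i\le z_j<z_{j+n_j}$, so $n_i<n_j$ and $i$ is still below
$j$ after the step. Hence
\begin{equation}
n_j(t+1)\ge n_j(t).
\label{mono}
\end{equation}
A site $\ell\ge j$ is a {\sl record from} $j$ if $z_\ell>z_i$ for all
$j\le i<\ell$, or equivalently if $n_i\le\ell-i$ for all these $i$. The
records from $j$ are the iterates of $j$ under $i\mapsto i+n_i$. By
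(\ref{mono}), a record from $j$ at time $t$ was one at all earlier times.

To connect this rule with the oscillators, put $L=1/\delta\ge N$. Label the
oscillators by decreasing initial state $E_j$, and let $x_j=L(1-E_j)$. Define
\[
h_j=x_j-j\quad(1\le j\le N),\qquad
h_{j+N}=h_j+\nu_j+L-N\quad(j\ge1),
\]
where $\nu_j$ is the least $n\in\{1,\dots,N-1\}$ with $h_{j+n}>h_j$, or $N$ if
there is none. Since $h_{j+N}\ge h_j+1$, the number $\nu_j$ is always the
distance to the next higher term. Therefore
\begin{equation}
z_j(t)=h_{j+tN}-t(L-N),\qquad j\ge1,
\label{helix}
\end{equation}
solves (\ref{rule}), with $n_j(t)=\nu_{j+tN}$. As the oscillators keep their
cyclic order, we may number the firings $1,2,\dots$ so that firing $j$ belongs
to oscillator $j$ modulo $N$.

\begin{lemma}
\label{records}
The avalanches are the intervals of firings $[b,b+\nu_b)$, where $b$ runs over
the records of $h$ from $1$.
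\end{lemma}

\begin{proof}
Call {\sl drive} the elapsed time divided by $\delta$, plus the number of
firings so far. Outside its own avalanches, a state grows by $\delta$ per unit
of drive. Let $x_j$ be the drive at which firing $j$ becomes due; for $j\le N$
this is the number defined above.

We use the following induction hypothesis before an avalanche that starts with
firing $b$. In $[b,b+N)$ each group occupies an interval, its first member
$\ell$ has $h_\ell=x_\ell-\ell$, and its other members have $h_j\le h_\ell$.
This is true for $b=1$.

The avalanche starts at drive $x_b$. Once $b,\dots,\ell-1$ have fired, the
group of $\ell$ joins if and only if $x_\ell\le x_b+\ell-b$, that is
$h_\ell\le h_b$. So the avalanche is $[b,b+\nu_b)$. Its members form a group
that is next due at drive $x_b+\nu_b+L$, whence $h_{b+N}=x_{b+N}-(b+N)$. The
other members have $h_{j+N}\le h_{b+N}$ by (\ref{mono}). The hypothesis thus
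holds for the next avalanche.
\end{proof}

\paragraph{Peaks.}
A site $b$ is a {\sl $d$-peak} if, at some time, $n_b\ge d$ and $b$ is a
record from $b-d+1$. A $d$-peak is also a $d'$-peak for $1\le d'\le d$. The
two defining properties persist at all later times, by (\ref{mono}) and
because $n_i\le b-i<n_b$ for $b-d<i<b$. Two $d$-peaks therefore have these
properties at a common time, and so are at least $d$ apart.

Let $Q$ be the law of the two-sided configuration with independent initial
increments $\xi_j-1$, where $\xi_j$ is exponential with mean $1/\alpha\ge1$.
Such a random walk is almost surely unbounded above. By translation
invariance,
\begin{equation}
Q(b\mbox{ is a $d$-peak})\le1/d .
\label{density}
\end{equation}
Being a peak may depend on distant increments. The next lemma shows that their
influence has to pass through a chain of peaks of distinct sizes. For given
$b,d,r$, a {\sl chain} consists of integers $d>u_1>\dots>u_r\ge1$ and sites
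$b_1,\dots,b_r$ with $|b_1-b|<d$ and $b_{i+1}=b_i+u_i$.

\begin{lemma}
\label{chain}
Let two configurations $z,z'$ have the same initial increments in
$(b-d,\,b+(r+1)d\,]$. If $b$ is a $d$-peak for only one of them, there is a
chain in which each $b_i$ is a $u_i$-peak for both.
\end{lemma}

\begin{proof}
After adding a constant, the initial heights agree on this interval. Say that
$j$ {\sl deviates} at the first time $t$ with $n_j(t)\ne n'_j(t)$, and let
$v_j$ be the smaller of these two numbers. Put $v_j=\infty$ if $j$ never
deviates. If $v_j\ge d$, then $\min(n_j,d)=\min(n'_j,d)$ at all times by
(\ref{mono}). These truncated values, for $b-d<j\le b$, decide whether $b$ is
a $d$-peak. So some $b_0\in(b-d,b]$ has $v_{b_0}<d$.

We claim that if $v_j<\infty$ and the initial heights agree on $[j,j+v_j]$,
then there is a site $\ell$ such that
\begin{equation}
v_\ell<\ell-j\le v_j,\qquad
\ell\mbox{ is a $v_\ell$-peak for $z$ and for $z'$}.
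\label{step}
\end{equation}
Let $j$ deviate at time $t$, say with $n_j(t)=v<n'_j(t)$. Then
\[
z_{j+v}(t)>z_j(t)=z'_j(t)\ge z'_{j+v}(t),
\]
so $j+v$ has deviated before time $t$. It is a record from $j$ in $z(t)$,
hence in $z(t-1)$. Let $\ell$ be the first record from $j$ in $z(t-1)$ that
has deviated before time $t$; then $j<\ell\le j+v$. The earlier records $i$
have $n_i(t-1)=n'_i(t-1)$, so $\ell$ is a record from $j$ in $z'(t-1)$ as
well. Thus $z'_\ell(t-1)>z'_j(t-1)$, whereas $z'_\ell(t)\le z'_j(t)$ because
$\ell-j<n'_j(t)$. It follows that
\[
n'_\ell(t-1)<n'_j(t-1)\le\ell-j .
\]
By (\ref{mono}), both $n_\ell(t-1)$ and $n'_\ell(t-1)$ are at least $v_\ell$.
This gives $v_\ell<\ell-j$, and shows that $\ell$ is a $v_\ell$-peak at time
$t-1$ in both configurations.

Apply (\ref{step}) $r+1$ times, starting from $b_0$, to get
$b_1,\dots,b_{r+1}$. The values $v_{b_i}$ stay below $d$, so each application
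takes place inside the interval of agreement. The steps $u_i=b_{i+1}-b_i$
satisfy $v_{b_{i+1}}<u_i\le v_{b_i}$. They therefore decrease strictly, and
$b_i$ is a $u_i$-peak for $1\le i\le r$.
\end{proof}

\begin{lemma}
\label{local}
For each $\theta\in[0,1)$ there are a constant $C$ and events $G_u(b)$,
$u\ge1$, depending only on the initial increments in $[b-u/2,b+u/2]$, with the
following properties. In any configuration where $b$ is a $u$-peak, $G_u(b)$
holds. Moreover $Q(G_u(b))\le Cu^{-\theta}$.
\end{lemma}

\begin{proof}
For $\theta=0$ take the sure event. We pass from $\theta$ to
$\theta'=1/(2-\theta)$. This suffices, since it yields the exponents
$0,\frac12,\frac23,\frac34,\dots$

Choose $C_1$ with $\sum_{1\le w<d}Cw^{-\theta}\le C_1d^{1-\theta}$ for all
$d$. Given $u$, put
\[
d=\lfloor\kappa u^{\theta'}\rfloor,\qquad
r=\lceil2eC_1d^{1-\theta}\rceil ,
\]
with a constant $\kappa>0$ so small that $(r+1)d\le u/2$. For the finitely
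many $u$ with $d=0$ we keep the sure event.

Let $K$ be the event that some chain satisfies $G_{u_i}(b_i)$ for all
$i\le r$. It depends only on the increments in $W=[b-u/2,b+u/2]$. Within one
chain the $r$ events involve disjoint sets of increments, because
$b_{i+1}-b_i\ge(u_i+u_{i+1})/2$. A chain is determined by $b_1$ and the set
$\{u_1,\dots,u_r\}$. Hence
\[
Q(K)\le2d\,\frac{(C_1d^{1-\theta})^r}{r!}\le2d\,2^{-r}=O(1/d).
\]
When $K$ fails, Lemma \ref{chain} shows that $b$ is a $d$-peak either in all
configurations with the given increments in $W$, or in none.

Let $G'_u(b)$ be the event that $K$ holds, or that $b$ is a $d$-peak once all
increments outside $W$ are replaced by $1$. This event depends only on the
increments in $W$. It holds whenever $b$ is a $u$-peak, since $b$ is then a
$d$-peak. By (\ref{density}), its probability is at most
$Q(K)+1/d=O(u^{-\theta'})$.
\end{proof}

\paragraph{Proof of Theorem \ref{prob}.}
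For $j<N$, the initial increments of (\ref{helix}) are $\xi_j-1$, where
$\xi_j=x_{j+1}-x_j$ are spacings of $N$ uniform points in $[0,L]$. Any
$M\le N/2$ of these spacings have the joint density
\[
\frac{N!}{(N-M)!}\,L^{-M}\,(1-\sigma/L)_+^{N-M},
\]
where $\sigma$ is their sum. Under $Q$ the density is
$\alpha^Me^{-\alpha\sigma}$, with $\alpha=N/L$. The ratio of the two is
largest at $\sigma/L=M/N$, where it equals $s_N/s_{N-M}$ with
$s_n=n!\,e^nn^{-n}$. Since $\sqrt{2\pi n}\le s_n\le e\sqrt n$, this ratio is
below $2$. So an event that depends on at most $N/2$ specified spacings has
probability at most twice its probability under $Q$.

We may assume $\varepsilon<1$, and we take $\theta=1-\varepsilon/k_0$. Let
$P_k$ be the probability of ending with exactly $k\ge2$ groups. By Theorem
\ref{main} they all have size $m=N/k$; suppose first that $m\ge2$. By Lemma
\ref{records} there is $j\in\{1,\dots,m\}$ such that, for large $t$, each of
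the sites
\[
b=j,\ j+m,\ \dots,\ j+(k-1)m
\]
is a record of $z(t)$ from $1$ with $n_b(t)=m$. Each is then a $u_b$-peak,
where $u_b=\min(b,\,N+1-b,\,\lfloor m/2\rfloor)$. The events $G_{u_b}(b)$
involve only sites in $[1,N]$, and disjoint sets of increments, at most $N/2$
in all. We have $u_b\ge j/3$ at the first site, $u_b\ge(m+1-j)/3$ at the last,
and $u_b\ge m/3$ at the others. Lemma \ref{local} gives
\[
P_k\le2(3C)^k\,m^{-(k-2)\theta}\sum_{j=1}^m j^{-\theta}(m+1-j)^{-\theta}
\le C_2\,m\,(3Cm^{-\theta})^k ,
\]
where $C_2$ depends only on $\theta$.

Fix an integer $m_0\ge2$ with $3Cm_0^{-\theta}\le1/2$. The terms with
$k\ge k_0$ and $m\ge m_0$ add up to at most a constant times
\[
\sum_{k\ge k_0}2^{-k}(N/k)^{1-k_0\theta}=O(N^{-(k_0-1)+\varepsilon}).
\]

Finally, suppose that $m<m_0$. Then there is no run of $m_0$ consecutive
spacings $\xi_j\le1$, since such a run would put more than $m_0$ oscillators
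in one avalanche. Testing $\lfloor N/(2m_0)\rfloor$ disjoint runs bounds the
probability of this case by
\[
2\big(1-(1-e^{-\alpha})^{m_0}\big)^{\lfloor N/(2m_0)\rfloor},
\]
which is exponentially small in $N$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Buck} J. Buck, Synchronous rhythmic flashing of fireflies II,
Quart. Rev. Biol. {\bf 63}, 265 (1988).

\bibitem{Peskin} C. S. Peskin, {\sl Mathematical Aspects of Heart Physiology}
(Courant Institute, New York, 1975), pp. 268--278.

\bibitem{MS} R. E. Mirollo and S. H. Strogatz, Synchronization of
pulse-coupled biological oscillators, SIAM J. Appl. Math. {\bf 50}, 1645
(1990).

\bibitem{Christensen} K. Christensen, Ph.D. thesis, University of Aarhus
(1992), as cited in \cite{Bottani95,Bottani}.

\bibitem{Bottani95} S. Bottani, Pulse-coupled relaxation oscillators: from
biological synchronization to self-organized criticality, Phys. Rev. Lett.
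{\bf 74}, 4189 (1995).

\bibitem{Bottani} S. Bottani, Synchronization of integrate and fire
oscillators with global coupling, Phys. Rev. E {\bf 54}, 2334 (1996);
arXiv:cond-mat/9607056.

\bibitem{SU} W. Senn and R. Urbanczik, Similar nonleaky integrate-and-fire
neurons with instantaneous couplings always synchronize, SIAM J. Appl. Math.
{\bf 61}, 1143 (2000).

\bibitem{OKS} K. P. O'Keeffe, P. L. Krapivsky and S. H. Strogatz,
Synchronization as aggregation: cluster kinetics of pulse-coupled oscillators,
Phys. Rev. Lett. {\bf 115}, 064101 (2015).

\bibitem{OKeeffe} K. P. O'Keeffe, Arithmetic of the sync basin for
pulse-coupled oscillators, arXiv:2609.01668 (2026).

\bibitem{Feller} W. Feller, {\sl An Introduction to Probability Theory and Its
Applications}, Vol.~II, 2nd ed. (Wiley, New York, 1971).

\bibitem{Vysotsky} V. V. Vysotsky, Clustering in a stochastic model of
one-dimensional gas, Ann. Appl. Probab. {\bf 18}, 1026 (2008).

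\end{thebibliography}
\end{document}
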